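# A short proof that gradient descent gives a $(1+\varepsilon)$-approximation for the minimum enclosing ball problem in $\mathbb{R}^d$

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimum enclosing ball problem (MEB) seeks the smallest ball containing a given set of $n$ points in $\mathbb{R}^d$. Kim and Schwarzwald [7] showed that their algorithm GradientMEB, which moves a center $\lfloor 2/\varepsilon\rfloor$ times towards the farthest input point, finds a $(1+\varepsilon)$-approximation in time $O(nd/\varepsilon)$. The shortest analysis of such an algorithm known to us is due to Goodwin and Lewis [5]. It uses different step sizes and about $8/\varepsilon$ rounds.

We give a simpler proof for GradientMEB itself, with its original $\lfloor 2/\varepsilon\rfloor$ rounds, for $0<\varepsilon\le 2$. The proof consists of one induction based on Stewart's identity and a one-line estimate of the step sizes.

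## 1 Introduction

The *minimum enclosing ball problem* (MEB), or Euclidean 1-center problem, takes a set $P$ of $n$ points in $\mathbb{R}^d$ and seeks the smallest ball $B^*$ containing them. If $r^*$ is its radius, a $(1+\varepsilon)$-approximation is an enclosing ball of radius at most $(1+\varepsilon)r^*$. For high dimensions, Bădoiu et al. [2] computed such a ball using core-sets. Bădoiu and Clarkson [1] reduced the running time to $O(nd/\varepsilon+1/\varepsilon^5)$ and also introduced a gradient-descent algorithm, which repeatedly steps towards the farthest point and takes time $O(nd/\varepsilon^2)$. Panigrahy [9] reached $O(nd/\varepsilon)$ by refining an estimate of $r^*$ in phases. Yıldırım [11] and Clarkson [3] obtained the same bound from the Frank–Wolfe method on the dual problem, and Saha et al. [10] obtained $O(nd/\sqrt{\varepsilon})$ by an accelerated method.

Kim and Schwarzwald [7] showed that plain gradient descent with suitable step sizes needs only $\lfloor 2/\varepsilon\rfloor$ rounds. Their proof builds on an observation of Kim and Ahn [6]. It uses a planar case analysis of segments meeting a tangent ball, a reduction to a worst-case adversary, and a recurrence from [1]. Recently Goodwin and Lewis [5, Theorem 1] gave a short analysis of the step sizes $2/(i+1)$, valid in all Hadamard spaces. They start from Stewart's identity in inequality form and bound an error term by a separate induction involving the diameter $D$ of $P$. They then telescope a weighted sum, as is standard for strongly convex functions (see [8]). This bounds the additive error of the best squared radius by $4D^2/(N+1)$ after about $N$ rounds. With $D\le 2r^*$, that gives a $(1+\varepsilon)$-approximation after about $8/\varepsilon$ rounds.

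We start from the same identity, but put the radius that the algorithm *finally returns* into the induction hypothesis. The hypothesis then reproduces itself with no error term and directly bounds the ratio of that radius to $r^*$. So we need no diameter bound, no weighted sum and no conversion from an additive error. We also use no tangent balls, adversary, duality or optimality condition for $B^*$. The theorem and the algorithm are those of [7], and our contribution is the proof. Its ingredients have precedents: inequalities of the shape of our invariant are the usual lower-bound certificates in [3, 11] and in quadratic averaging [4], and the step-size estimate follows [1, 7].

## 2 An Analysis for the Euclidean 1-center problem

This section proves the main theorem of [7]. As usual, arithmetic operations on reals take constant time.

▶ **Theorem 2.1.** *Let $P\subset\mathbb{R}^d$ be a set of $n\ge1$ points and let $0<\varepsilon\le2$. In $\lfloor 2/\varepsilon\rfloor$ rounds and time $O(nd/\varepsilon)$,* GradientMEB *computes a $(1+\varepsilon)$-approximation of the minimum enclosing ball of $P$.*

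For $\varepsilon>2$ there are no rounds, and any point of $P$ is a good enough center.

We write $|pq|$ for the distance between $p$ and $q$, and $B(c,r)$ for the closed ball with center $c$ and radius $r$. The algorithm turns points $p_1,p_2,\dots$ into centers $m_1,m_2,\dots$ by the rule

$$\beta_1=0,\quad \beta_{i+1}=\frac{1+\beta_i^2}{2},\qquad\qquad m_1=p_1,\quad m_{i+1}=\beta_{i+1}m_i+(1-\beta_{i+1})\,p_{i+1}. \tag{1}$$

Clearly $0\le\beta_i<1$ for all $i$.

**Algorithm 1** GradientMEB

**Input:** A finite set $P\subset\mathbb{R}^d$ and $0<\varepsilon\le2$.
**Output:** The center of an enclosing ball of radius at most $(1+\varepsilon)r^*$.

```
m_1 ← p_1 ← any point of P
for i = 1 to N = ⌊2/ε⌋ do
    p_{i+1} ← a point of P farthest from m_i
    compute β_{i+1} and m_{i+1} by (1)
return an m_i, 1 ≤ i ≤ N, that minimizes |m_i p_{i+1}|
```

This is the algorithm of [7] in other notation. With $R=1+\varepsilon$, Equations (3) and (4) of [7] set $\delta_1=1$ and

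$$\delta_{i+1}^2=1-\left(\frac{1+R^2-\delta_i^2}{2R}\right)^2,\qquad m_{i+1}=m_i+\frac{\delta_i^2+R^2-1}{2R^2}\,(p_{i+1}-m_i).$$

Substituting $\delta_i^2=1-R^2\beta_i^2$ gives exactly (1).¹

We first show that long steps force every enclosing ball to be large, and then estimate $\beta_i$. The only geometric fact we need is Stewart's identity: if $m=\beta x+\alpha y$ with $\alpha+\beta=1$, then for every point $c$

$$|mc|^2=\beta\,|xc|^2+\alpha\,|yc|^2-\alpha\beta\,|xy|^2. \tag{2}$$

Indeed, with $c$ as the origin, both sides expand to $\beta^2\|x\|^2+2\alpha\beta\langle x,y\rangle+\alpha^2\|y\|^2$.

▶ **Lemma 2.2.** *Let $p_1,\dots,p_{N+1}\in B(c,r)$, let the centers $m_i$ be given by (1), and suppose that $|m_ip_{i+1}|\ge\rho\ge0$ for $1\le i\le N$. Then*

$$|m_ic|^2\le r^2-\beta_i^2\rho^2\qquad\text{for }1\le i\le N+1.$$

*In particular, $\beta_{N+1}\,\rho\le r$.*

**Proof.** For $i=1$ the claim says $p_1\in B(c,r)$. Suppose it holds for some $i\le N$, and put $\beta=\beta_{i+1}$ and $\alpha=1-\beta$. By (1) we have $\beta_i^2+\alpha=\beta$, so (2) gives

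$$|m_{i+1}c|^2\;\le\;\beta\,(r^2-\beta_i^2\rho^2)+\alpha r^2-\alpha\beta\rho^2\;=\;r^2-\beta\,(\beta_i^2+\alpha)\,\rho^2\;=\;r^2-\beta^2\rho^2.$$

The last assertion follows from $|m_{N+1}c|^2\ge0$. ◀

▶ **Lemma 2.3.** *For $N\ge1$ we have $\beta_{N+1}\ge\frac{N+1}{N+3}$.*

**Proof.** We have $1/(1-\beta_2)=2$ and

$$\frac1{1-\beta_{i+1}}=\frac{2}{1-\beta_i^2}=\frac1{1-\beta_i}+\frac1{1+\beta_i}\;\ge\;\frac1{1-\beta_i}+\frac12 .$$

Hence $1/(1-\beta_{N+1})\ge(N+3)/2$, which is the claim. ◀

**Proof of Theorem 2.1.** Let $\rho=\min_{1\le i\le N}|m_ip_{i+1}|$. Each $p_{i+1}$ is farthest from $m_i$, so the ball of radius $\rho$ around the returned center contains $P$. All the $p_i$ lie in $B^*$, and $N+1>2/\varepsilon$. The two lemmas therefore give

$$\rho\;\le\;\frac{r^*}{\beta_{N+1}}\;\le\;\Bigl(1+\frac{2}{N+1}\Bigr)r^*\;\le\;(1+\varepsilon)\,r^*.$$

Each of the $N\le 2/\varepsilon$ rounds takes time $O(nd)$. ◀

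¹ We return the best center, as the text of [7] prescribes. The pseudocode printed there has an index slip and stores $m_{i-1}$ after testing $m_i$. Also, only the squares $\delta_i^2$ enter the update, so it does no harm if they become negative. One may also stop as soon as $\delta_{i+1}^2\le0$. Then $\beta_{i+1}\ge1/R$, and Lemma 2.2 with $N=i$ already gives the guarantee.

### 2.1 Extension to other step sizes

The proof of Lemma 2.2 works for any weights with $\beta_1=0$ and $0\le\beta_{i+1}\le(1+\beta_i^2)/2\le 1$. Its last equality simply becomes "$\le$". The weights $\beta_i=(i-1)/(i+1)$ qualify, because

$$\frac{1+\beta_i^2}{2}=1-\frac{2i}{(i+1)^2}\;\ge\;1-\frac{2}{i+2}=\beta_{i+1}.$$

They give the classical steps $\frac23,\frac24,\frac25,\dots$, which are those of [5] up to a shift of the index. For these steps Lemma 2.3 is unnecessary: Lemma 2.2 alone says that the best radius after $N\ge1$ rounds is at most $(1+2/N)\,r^*$.

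### 2.2 Extension to the $k$-center problem

Lemma 2.2 requires neither that the ball be optimal nor that $p_{i+1}$ be farthest from $m_i$. It therefore also fits the guessing scheme of [1, 2, 7]. Let $k\ge2$, $0<\varepsilon\le2$ and $N=\lfloor2/\varepsilon\rfloor$, and let $B_1^*,\dots,B_k^*$ be an optimal cover of $P$ by balls of radius $r^*$.

Keep $k$ sequences of the form (1), all initially empty. In each of $kN+1$ rounds, pick a point of $P$ farthest from the set of current centers (any point in the first round). Guess a ball $B_j^*$ containing it, and append the point to sequence $j$. Let $\rho$ be the smallest covering radius seen from the second round on.

Every point picked after the first round is at distance at least $\rho$ from all current centers, and some sequence receives at least $N+1$ points. If all guesses are correct, the two lemmas applied to that sequence give $\rho\le(1+\varepsilon)r^*$. Trying all $k^{kN+1}$ sequences of guesses and keeping the best cover takes time $nd\,k^{O(k/\varepsilon)}$. The sketch of this enumeration in [7] states the bound $O(nd\,k\,2^{k/\varepsilon})$. That bound is separate from Theorem 2.1, and we do not claim it.

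## 3 Conclusion

The guarantee of GradientMEB follows from the single invariant $|m_ic|^2+\beta_i^2\rho^2\le r^2$, where $B(c,r)$ is any enclosing ball and $\rho$ is the radius returned. With $B(c,r)=B^*$ and $(1+\varepsilon)r^*$ in place of $\rho$, this is the containment $m_i\in B(c^*,\delta_ir^*)$ around the optimal center $c^*$ that Kim and Schwarzwald derive by planar geometry. Stewart's identity proves it in one line, and the accuracy $\varepsilon$ is needed only to decide when to stop.

## References

1. Mihai Bădoiu and Kenneth L. Clarkson. Smaller core-sets for balls. In *Proc. 14th ACM-SIAM Symposium on Discrete Algorithms*, pages 801–802, 2003.
2. Mihai Bădoiu, Sariel Har-Peled, and Piotr Indyk. Approximate clustering via core-sets. In *Proc. 34th ACM Symposium on Theory of Computing*, pages 250–257, 2002.
3. Kenneth L. Clarkson. Coresets, sparse greedy approximation, and the Frank-Wolfe algorithm. *ACM Transactions on Algorithms*, 6(4), Article 63, 2010.
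4. Dmitriy Drusvyatskiy, Maryam Fazel, and Scott Roy. An optimal first order method based on optimal quadratic averaging. arXiv:1604.06543, 2016.
5. Ariel Goodwin and Adrian S. Lewis. Minimal enclosing balls via geodesics. arXiv:2603.15488, 2026.
6. Sang-Sub Kim and Hee-Kap Ahn. An improved data stream algorithm for clustering. In *LATIN 2014: Theoretical Informatics*, pages 273–284, 2014.
7. Sang-Sub Kim and Barbara Schwarzwald. A $(1+\varepsilon)$-approximation for the minimum enclosing ball problem in $\mathbb{R}^d$. In *36th European Workshop on Computational Geometry*, 2020.
8. Simon Lacoste-Julien, Mark Schmidt, and Francis Bach. A simpler approach to obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient method. arXiv:1212.2002, 2012.
9. Rina Panigrahy. Minimum enclosing polytope in high dimensions. arXiv:cs/0407020, 2004.
10. Ankan Saha, S. V. N. Vishwanathan, and Xinhua Zhang. New approximation algorithms for minimum enclosing convex shapes. arXiv:0909.1062, 2009.
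11. E. Alper Yıldırım. Two algorithms for the minimum enclosing ball problem. *SIAM Journal on Optimization*, 19(3):1368–1391, 2008.
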